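\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{frontmatter}
\title{Sharp upper and lower bounds on the $L^p$ norms of U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a U-statistic of any degree $m$ and any rank, based on $n$ observations, we prove upper and lower bounds on its $L^p$ norm for every $1<p<\infty$. At $p=2$ they are exactly the variance bounds of \citet[Theorem 1]{NZL}. The bounds extend to the Hoeffding components of an arbitrary kernel. In that form, for $p\le 3/2$ and $p\ge3$, we determine the best possible exponential constants at every value of the ratio $m/n$. As an application, we obtain deviation bounds for a robust estimator based on a kernel of any rank with infinite variance.
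\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider independent random elements $X_1,\dots,X_n$ of a measurable space $M$ with common law $\mu$, and an integrable symmetric kernel $h\colon M^m\to\R$ with $m\le n$. Write $[k]\equiv\{1,\dots,k\}$ and $X_T\equiv(X_i)_{i\in T}$. The U-statistic of \citet{Hoeffding},
\[
U_n\equiv\binom nm^{-1}\sum_{T\subset[n],\,|T|=m}h(X_T),
\]
is an unbiased estimator of $\theta\equiv\E[h]$. We identify a function $f$ on $M^k$ with the random variable $f(X_{[k]})$, and set $\|f\|_p\equiv(\E|f|^p)^{1/p}$. The letter $q$ always denotes the conjugate exponent $p/(p-1)$.

Let $\E_i$ denote integration over $X_i$. Every integrable $f$ on $M^k$ is the sum of its Hoeffding terms
\[
f_T\equiv\prod_{i\in T}(I-\E_i)\prod_{i\in[k]\setminus T}\E_i\,f,\qquad T\subset[k].
\]
For $f=h$ these have the form $g_{|T|}(X_T)$, where $g_0=\theta$ and $g_1,\dots,g_m$ are the canonical functions of $h$. Thus $h=\sum_{j=0}^mh^{(j)}$ and $U_n=\sum_{j=0}^mU_n^{(j)}$, with
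\[
h^{(j)}\equiv\sum_{T\subset[m],\,|T|=j}g_j(X_T),\qquad
U_n^{(j)}\equiv B_{n,m}(j)\sum_{T\subset[n],\,|T|=j}g_j(X_T),\qquad
B_{n,m}(j)\equiv\frac{\binom mj}{\binom nj}=\prod_{i=0}^{j-1}\frac{m-i}{n-i}.
\]
The kernel has \emph{rank} at least $d\in[m]$ if $g_1=\dots=g_{d-1}=0$ almost surely.

For square integrable kernels, orthogonality gives
\begin{equation}\label{orth}
\Big\|\sum_{j=0}^m\lambda_jU_n^{(j)}\Big\|_2^2=\sum_{j=0}^m|\lambda_j|^2B_{n,m}(j)\|h^{(j)}\|_2^2
\end{equation}
for all scalars $\lambda_j$, and the dependence of $\var[U_n]$ on $m$ can be read from this identity. Tail estimates, however, call for moments of order $p>2$, and heavy-tailed kernels may only have moments of order $p<2$. The purpose of this article is to find a sharp substitute for \eqref{orth} in these cases.

\section{Main results}

Improving on \citet[Theorem 5.2]{Hoeffding}, \citet[Theorem 1]{NZL} showed that a kernel of rank at least $d$ satisfies
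\begin{equation}\label{nzl}
B_{n,m}(d)\,\|h^{(d)}\|_2^2\le\var[U_n]\le B_{n,m}(d)\,\|h-\theta\|_2^2.
\end{equation}
(In their notation the two squared norms are $\binom md\zeta_d$ and $\zeta_m$.) Both bounds are attained. We will show that they are the case $p=2$ of a pair of inequalities that hold for all $1<p<\infty$.

The constants come from an inequality in one real variable. Let
\[
\phi_p(t)\equiv|1+t|^p-1-pt,\qquad e_p\equiv\min\{1,\,2-2/p\}.
\]
For $p\ge3$ and $s>0$, let $r_p(s)$ be the largest $r>0$ such that
\begin{equation}\label{rdef}
\phi_p(rt)\le s\,\phi_p(-t)\quad\text{for all }t\ge2.
\end{equation}
For $0<\rho\le1$, and with $\vartheta\equiv3|p-2|/p$, define
\begin{equation}\label{kdef}
\kappa_p(\rho)\equiv
\begin{cases}
\rho\,r_p(\rho)^{-2}, & p\ge3,\\
\min\{\kappa_3(\rho)^{\vartheta},\ p-1+(4\rho)^{p/2-1}\}, & 2<p<3,\\
\kappa_{3/2}(\rho)^{\vartheta}, & 3/2<p\le2,\\
\rho^{-2/q}\,r_q(1/\rho)^{-2}, & 1<p\le3/2.
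\end{cases}
\end{equation}

\begin{theorem}[Sharp $L^p$ bounds on U-statistics]\label{thm:main}
Let $1<p<\infty$, $0<\rho\le1$, $m\le\rho n$ and $\|h\|_p<\infty$. If $h$ has rank at least $d\in[m]$, then
\begin{equation}\label{main}
\kappa_q(\rho)^{-d}\,B_{n,m}(d)^{2-e_q}\,\|h^{(d)}\|_p^2\ \le\ \|U_n-\theta\|_p^2\ \le\ \kappa_p(\rho)^d\,B_{n,m}(d)^{e_p}\,\|h-\theta\|_p^2.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] With no assumption on the rank, the lower bound in \eqref{main} holds for every $d\in[m]$, and
\begin{equation}\label{mult}
\Big\|\sum_{j=0}^m\lambda_jU_n^{(j)}\Big\|_p^2\le\max_{0\le j\le m}\big\{|\lambda_j|^2\kappa_p(\rho)^jB_{n,m}(j)^{e_p}\big\}\,\|h\|_p^2
\end{equation}
for all complex $\lambda_0,\dots,\lambda_m$. In particular,
\begin{equation}\label{comp}
\|U_n^{(d)}\|_p^2\le\kappa_p(\rho)^dB_{n,m}(d)^{e_p}\|h-\theta\|_p^2 .
\end{equation}
If $\kappa_p(\rho)^dB_{n,m}(d)^{e_p}\le1$, the same bound holds for the remainder $\sum_{j\ge d}U_n^{(j)}$.
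\item[(ii)] If $p\le3/2$ or $p\ge3$, the constants in (i) are optimal for every $\rho$. That is, if $\kappa_p(\rho)$ in \eqref{comp}, or $\kappa_q(\rho)$ in the lower bound, is replaced by a smaller positive number, then the inequality fails for some $d\le m\le\rho n$, some $\mu$ and some $h$, even after it is weakened by an arbitrary constant factor.
\end{enumerate}
\end{theorem}

Since $\kappa_2(\rho)=e_2=1$, the case $p=2$ of \eqref{main} is \eqref{nzl}. The inequalities are proved in \ref{app:main}. The main step there is a pair of upper and lower Rosenthal-type inequalities for a general function of independent variables. We apply one to the statistic and the other to the kernel, and a separation argument shows that their parameters can be matched without loss. Property (ii) is proved in \ref{app:opt} by means of the kernels
\begin{equation}\label{extremal}
h_v(x_1,\dots,x_m)\equiv\prod_{i=1}^m\{1+v(x_i-\tau/m)\},\qquad X_i\sim\mathrm{Bernoulli}(\tau/m).
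\end{equation}

Moment bounds with the right power of $n$, but with constants depending on $m$, are classical \citep[Chapter 2]{KB}, and \citet{GLZ} give Rosenthal-type inequalities for completely degenerate kernels. For growing $m$, \citet{Minsker} and \citet{MY} bound Hoeffding components under boundedness or smoothness conditions. The closest result we know is due to \citet[Lemma 2.2]{RS}: for unspecified absolute constants $c$ and $C$,
\begin{equation}\label{rs}
\|U_n^{(j)}\|_p\le p\,(Cpm/n)^{j/2}\,\|h\|_{\psi_1}\qquad\text{when }\max\{2,2\log n\}\le p\le cn/m,
\end{equation}
where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. Their proof combines a Rosenthal-type inequality with orthogonality for sections of the kernel. By Proposition~\ref{prop:kappa}(ii) below, \eqref{mult} gives $\|U_n^{(j)}\|_p\le(4pm/n)^{j/2}\|h\|_p$ for $3\le p\le n/m$. This implies \eqref{rs} in that range, and it needs neither exponential moments nor the condition $p\ge2\log n$.

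When $m=n$, \eqref{comp} concerns the norms of the Hoeffding projections, which were studied by \citet{Bourgain} and \citet{Kwapien}. The inequality \eqref{rdef} with $s=1$ is familiar in that setting; see \citet[Section 10.4]{ODonnell}. Our upper Rosenthal-type inequality is a variant of the hypercontractive inequalities of \citet{KLLM} and \citet{KLM}, and we follow the latter in proving it by tensorization. To our knowledge, the matching of such an inequality with a lower one, and the exact constants that result for $m<n$, are new.

The next proposition, proved in \ref{app:prop}, describes the size of the constants.

\begin{proposition}[Estimates for $\kappa_p(\rho)$]\label{prop:kappa}
Let $0<\rho\le1$.
\begin{enumerate}
\item[(i)] If $p\le3/2$ or $p\ge3$, then $\kappa_p(\rho)\le\kappa_p(1)=\kappa_q(1)$. If $3/2\le p\le3$, then $\kappa_p(\rho)\le5^{2|p-2|/p}$.
\item[(ii)] If $p\ge3$, then $\kappa_p(\rho)\le\kappa$ for every $\kappa>0$ with $\kappa\ge p-1+(p-2)\sqrt{\kappa\rho}$, and
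\begin{equation}\label{ksize}
\sqrt{p-1}<\sqrt{\kappa_p(\rho)}\le\sqrt{p-1}+(p-2)\sqrt\rho .
\end{equation}
\item[(iii)] If $p\le3/2$, then $\kappa_p(5^{2-q})\le5^{2(2-p)/p}$.
\end{enumerate}
\end{proposition}

Under the rank assumption, the upper bound also has a simple form that does not involve $\rho$. It is proved in \ref{app:simple}, and it too reduces to the upper bound in \eqref{nzl} at $p=2$.

\begin{theorem}[Constants that do not depend on $m/n$]\label{thm:simple}
Let $\|h\|_p<\infty$, and let $h$ have rank at least $d$, where $1\le d\le m\le n$. Then
\begin{align}
\|U_n-\theta\|_p^2&\le(2p-3)^d\,B_{n,m}(d)\,\|h-\theta\|_p^2 &&\text{if }p\ge2,\label{big}\\
\E|U_n-\theta|^p&\le5^{(2-p)d}\,B_{n,m}(d)^{p-1}\,\E|h-\theta|^p &&\text{if }1<p\le2.\label{small}
\end{align}
Among kernels of rank at least $d$, the bounds are sharp in the following senses.
\begin{enumerate}
\item[(i)] The number $2p-3$ in \eqref{big} cannot be replaced by one smaller than $p-1$, even if a constant factor is allowed and $m/n$ is required to be small.
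\item[(ii)] For all $d\le m\le n$, each inequality in \eqref{main} is attained up to a factor depending only on $p$ and $d$.
\end{enumerate}
\end{theorem}

By \eqref{kdef}, \eqref{ksize} and Theorem~\ref{thm:simple}(i), we have $\kappa_p(\rho)\to p-1$ as $\rho\to0$ for every $p\ge2$. So the constant $\kappa_p(\rho)$ in \eqref{main} is asymptotically optimal for all $p\ge2$, even under the rank assumption. For fixed $\rho$ we leave two questions open: the best constants in Theorem~\ref{thm:main}(i) when $3/2<p<3$ and $p\ne2$, and the best constants when only kernels of rank at least $d$ are admitted.

\section{Application to robust estimation with heavy-tailed kernels}

\citet[Theorem 3]{JL} proved deviation bounds for a median-of-means estimator of $\theta$ when the kernel has only a moment of order $p\in(1,2]$. Their result assumes that $h-\theta$ is completely degenerate. With \eqref{small}, the usual median argument gives a bound for every rank, with explicit dependence on the degree.

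We use the simplest estimator of this type. Take $k$ disjoint blocks of $\lfloor n/k\rfloor\ge m$ observations, and let $\hat\theta_k$ be a median of the $k$ U-statistics computed within the blocks.

\begin{corollary}[Median-of-means bound for any rank]\label{cor:mom}
Let $1<p\le2$ and $\|h\|_p<\infty$, and let $h$ have rank at least $d$. With probability at least $1-e^{-k/8}$,
\[
|\hat\theta_k-\theta|\le4\cdot5^{(2-p)d/p}\Big(\frac{m}{\lfloor n/k\rfloor}\Big)^{d(p-1)/p}\|h-\theta\|_p .
\]
\end{corollary}

The proof is in \ref{app:cor}. For fixed $d$, $k$ and $p$, the error is $o(\|h-\theta\|_p)$ throughout the range $m=o(n)$.

\appendix

\section{Proof of the inequalities in Theorem~\ref{thm:main}}\label{app:main}

We abbreviate $B_{n,m}(j)$ to $B(j)$. Until the end of the proof of Lemma~\ref{lem:adm}, let $p>2$ and $\phi\equiv\phi_p$. Taylor's formula gives
\begin{equation}\label{taylor}
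\phi(t)=p(p-1)t^2\int_0^1(1-u)(1+ut)^{p-2}\,du,\qquad t\ge0.
\end{equation}
Hence $\phi(t)/t^2$ is increasing and $\phi(t)/t^p$ is decreasing on $(0,\infty)$. As $\phi(t)/\phi(-t)$ is bounded on $[2,\infty)$, the number $r_p(s)$ is well defined. Put
\[
\psi(t)\equiv\begin{cases}\frac p2t^2,&0\le t\le2,\\ \phi(-t)=(t-1)^p-1+pt,&t\ge2,\end{cases}
\qquad\chi(u)\equiv u^p-1-\tfrac p2(u^2-1).
\]
The function $\psi$ is continuously differentiable, with $\psi(2)=\psi'(2)=2p$. The function $\chi$ is nonnegative on $[0,\infty)$ and increasing on $[1,\infty)$, and
\begin{equation}\label{psichi}
\psi(t)=\tfrac p2t^2+\chi(\max\{1,t-1\}).
\end{equation}
For all $t\ge0$,
\begin{equation}\label{psilow}
\psi(t)\ge\tfrac p2t^2\qquad\text{and}\qquad\psi(t)\ge2^{2-p}t^p .
\end{equation}
The first bound follows from \eqref{psichi}. The second is clear on $[0,2]$, and it persists for $t\ge2$ because there $\psi'(t)=p\{(t-1)^{p-1}+1\}\ge2p(t/2)^{p-1}$.

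Let $a,b\ge0$. We call $(a,b)$ an \emph{upper pair} if $\phi(t)\le\frac p2at^2+bt^p$ for all $t\ge0$, and a \emph{lower pair} if $\frac p2at^2+bt^p\le\psi(t)$ for all $t\ge0$. Hilbert spaces below are real and separable, with norm $|\cdot|$, and $\mathbb C$ is regarded as $\R^2$. We may assume that the $\sigma$-field of $M$ is countably generated.

\begin{lemma}\label{lem:one}
Let $x$ be a vector and $Y$ a mean-zero random vector in a Hilbert space, with $\E|Y|^p<\infty$. For an upper pair,
\[
\E|x+Y|^p\le(|x|^2+a\E|Y|^2)^{p/2}+b\,\E|Y|^p .
\]
For a lower pair, the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $(a,b)$ be an upper pair. For $u\ge0$, the second derivative of $u\mapsto|x+uy|^p$ is at most $p(p-1)(|x|+u|y|)^{p-2}|y|^2$. Integrating twice,
\[
|x+y|^p-|x|^p-p|x|^{p-2}\langle x,y\rangle\le(|x|+|y|)^p-|x|^p-p|x|^{p-1}|y|\le\tfrac p2a|x|^{p-2}|y|^2+b|y|^p .
\]
Put $y=Y$ and take expectations. The claim follows, since $|x|^p+\frac p2a|x|^{p-2}\E|Y|^2\le(|x|^2+a\E|Y|^2)^{p/2}$ by convexity.

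Now let $(a,b)$ be a lower pair. Letting $t\to\infty$ shows that $b\le1$, which settles the case $|x|^2+a\E|Y|^2=0$. Otherwise, rescale so that $|x|^2+a\E|Y|^2=1$. Then $|x+Y|\ge|Y|-1$, and \eqref{psichi} gives
\[
\chi(|x+Y|)\ge\psi(|Y|)-\tfrac p2|Y|^2\ge\tfrac p2(a-1)|Y|^2+b|Y|^p .
\]
Since $\E|x+Y|^2-1=(1-a)\E|Y|^2$, the expectation of the left side is $\E|x+Y|^p-1+\frac p2(a-1)\E|Y|^2$. Therefore $\E|x+Y|^p\ge1+b\E|Y|^p$.
\end{proof}

For a Hilbert-valued $f$ on $M^k$ with $\E|f|^p<\infty$, define (with $0^0=1$)
\[
N_{a,b}(f)\equiv\sum_{S\subset[k]}b^{|S|}\,\E\Big(\sum_{S\subset T\subset[k]}a^{|T\setminus S|}\,\E\big[|f_T|^2\bigm| X_S\big]\Big)^{p/2}.
\]

\begin{lemma}\label{lem:tensor}
For an upper pair, $\E|f|^p\le N_{a,b}(f)$. For a lower pair, $\E|f|^p\ge N_{a,b}(f)$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all Hilbert spaces $\mathcal H$ at once. For $k=0$ there is equality. For $k\ge1$ let $D\equiv f-\E_kf$, and define a function of $k-1$ variables by
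\[
F(X_{[k-1]})\equiv\big(\E_kf,\ \sqrt a\,D(X_{[k-1]},\cdot)\big)\in\mathcal H\oplus L^2(\mu;\mathcal H).
\]
For an upper pair, Lemma~\ref{lem:one} applied conditionally on $X_{[k-1]}$, followed by the induction hypothesis, gives
\[
\E|f|^p\le\E|F|^p+b\,\E|D|^p\le N_{a,b}(F)+b\int N_{a,b}(D(\cdot,x))\,\mu(dx).
\]
For a lower pair both inequalities are reversed. For $T\subset[k-1]$ we have
\[
|F_T|^2=|f_T|^2+a\,\E_k|f_{T\cup\{k\}}|^2,\qquad (D(\cdot,x))_T=f_{T\cup\{k\}}(\cdot,x).
\]
So $N_{a,b}(F)$ is the sum of the terms of $N_{a,b}(f)$ with $k\notin S$, and $b$ times the integral is the sum of those with $k\in S$.
\end{proof}

Call $r>0$ \emph{$(p,s)$-admissible} if there are $a,b\ge0$ such that
\begin{equation}\label{sandwich}
s^{-1}\phi(rt)\le\tfrac p2at^2+bt^p\le\psi(t)\qquad\text{for all }t\ge0 .
\end{equation}
In that case $(a,b)$ is a lower pair and $(a',b')\equiv(sa/r^2,\,sb/r^p)$ is an upper pair.

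\begin{lemma}\label{lem:transfer}
Let $m\le\rho n$. Let $h$ be a complex symmetric kernel, and put $W\equiv\sum_j\lambda_jU_n^{(j)}$.
\begin{enumerate}
\item[(a)] If $r$ is $(p,\rho)$-admissible and $|\lambda_j|^2(\rho r^{-2})^jB(j)\le1$ for all $j$, then $\|W\|_p\le\|h\|_p$.
\item[(b)] If $r$ is $(p,1/\rho)$-admissible and $|\lambda_j|^2(\rho^{-2/p}r^{-2})^jB(j)^{2/p}\le1$ for all $j$, then $\|W\|_q\le\|h\|_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f$ is symmetric on $M^k$ with canonical functions $u_0,\dots,u_k$, then
\begin{equation}\label{Nsym}
N_{a,b}(f)=\sum_{l=0}^k\binom klb^l\,\E\Big(\sum_{j=l}^k\binom{k-l}{j-l}a^{j-l}\,\E\big[|u_j|^2\bigm|X_{[l]}\big]\Big)^{p/2}.
\end{equation}
Let $\beta_j\equiv B(j)/\rho^j$, so that $1=\beta_0\ge\beta_1\ge\dots\ge\beta_m>0$. For $l\le j\le m$ we have
\[
\binom ml=B(l)\binom nl,\qquad\binom{m-l}{j-l}=\frac{B(j)}{B(l)}\binom{n-l}{j-l}.
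\]

(a) The canonical functions of $W$ are $\lambda_jB(j)g_j$ for $j\le m$, and zero for $j>m$. So $N_{a',b'}(W)$ is obtained from the expression \eqref{Nsym} for $N_{a,b}(h)$ by multiplying the inner summand indexed by $(l,j)$ by
\[
\Big(\frac{\rho^l}{B(l)r^{pl}}\Big)^{2/p}\,\frac{B(l)}{B(j)}\Big(\frac\rho{r^2}\Big)^{j-l}|\lambda_j|^2B(j)^2
=|\lambda_j|^2(\rho r^{-2})^jB(j)\,\beta_l^{1-2/p}\le1 .
\]
By Lemma~\ref{lem:tensor}, $\E|W|^p\le N_{a',b'}(W)\le N_{a,b}(h)\le\E|h|^p$.

(b) Let $F\in L^p$ be symmetric on $M^n$ with canonical functions $u_j$, and put $f\equiv\sum_{T\subset[m]}\lambda_{|T|}u_{|T|}(X_T)$. Then $N_{a',b'}(f)$ is obtained from the expression \eqref{Nsym} for $N_{a,b}(F)$ by deleting the inner summands with $j>m$ and multiplying the others by
\[
\Big(\frac{\beta_l}{r^{pl}}\Big)^{2/p}\,\frac{\beta_j}{\beta_l}\,r^{-2(j-l)}|\lambda_j|^2
=|\lambda_j|^2r^{-2j}\beta_j^{2/p}\,(\beta_j/\beta_l)^{1-2/p}\le1 .
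\]
Hence $\|f\|_p\le\|F\|_p$ by Lemma~\ref{lem:tensor}. Hoeffding terms with different index sets are orthogonal, so
\[
\E[FW]=\sum_{j=0}^m\lambda_j\binom mj\E[u_jg_j]=\E[fh].
\]
Thus $|\E[FW]|\le\|F\|_p\|h\|_q$. Since $W$ is symmetric, its $L^q$ norm can be computed by testing against symmetric $F$.
\end{proof}

\begin{lemma}\label{lem:adm}
If $p\ge3$ and $s>0$, then $r_p(s)$ is $(p,s)$-admissible. If $2<p<3$ and $\kappa=p-1+(4\rho)^{p/2-1}$, then $\sqrt{\rho/\kappa}$ is $(p,\rho)$-admissible.
\end{lemma}

\begin{proof}
Let $p\ge3$ and $r=r_p(s)$. Regard
\[
G_1\equiv s^{-1}\phi(rt)/t^2\qquad\text{and}\qquad G_2\equiv\psi(t)/t^2
\]
as functions of $y=t^{p-2}\in(0,\infty)$. We have $G_1\le G_2$ for $t\ge2$ by \eqref{rdef}. The same holds for $t\le2$, since there $G_1$ is increasing and $G_2$ is constant.

For $c>0$, the function $y\mapsto(1+cy^{1/(p-2)})^{p-2}$ has the nonincreasing derivative $c(y^{-1/(p-2)}+c)^{p-3}$. So $G_1$ is concave by \eqref{taylor}. Next,
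\[
(p-2)\frac{dG_2}{dy}=\frac{t\psi'(t)-2\psi(t)}{t^p}.
\]
The right side is continuous and vanishes for $t\le2$. For $t=1+w>2$, its derivative in $t$ is
\[
\frac{t^2\psi''-(p+1)t\psi'+2p\psi}{t^{p+1}}
=\frac{p\{(p-3)(w^{p-1}+1)+(p-1)(w^{p-2}+w)\}}{t^{p+1}}\ge0 .
\]
So $G_2$ is convex. By the separation theorem, some affine function $\frac p2a+by$ lies between $G_1$ and $G_2$. It is nonnegative on $(0,\infty)$, so $a,b\ge0$. This proves \eqref{sandwich}.

Now let $2<p<3$ and $r=\sqrt{\rho/\kappa}$. Using $(1+ut)^{p-2}\le1+(ut)^{p-2}$ in \eqref{taylor} gives $\phi(t)\le\frac p2(p-1)t^2+t^p$. With $a=(p-1)/\kappa$, and since $\kappa\ge1$,
\[
\rho^{-1}\phi(rt)\le\tfrac p2at^2+\frac{(4\rho)^{p/2-1}}{\kappa^{p/2}}\,2^{2-p}t^p\le a\cdot\tfrac p2t^2+(1-a)\,2^{2-p}t^p\le\psi(t),
\]
where the last step is \eqref{psilow}.
\end{proof}

We now prove \eqref{mult}, allowing complex kernels. Lemmas~\ref{lem:transfer} and~\ref{lem:adm} give it for $p\ge3$ and, with the names $p$ and $q$ exchanged, for $p\le3/2$. They also give it for $2<p<3$ with the second entry of the minimum in \eqref{kdef}. For $p=2$ it follows from \eqref{orth}.

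For the remaining cases, let $p_1=3$ if $2<p<3$ and $p_1=3/2$ if $3/2<p<2$, so that $1/p=(1-\vartheta)/2+\vartheta/p_1$. Let $P_jf$ be the statistic $U_n^{(j)}$ whose kernel is the symmetrization of $f$. Given $|\epsilon_j|\le1$, set
\[
A_z\equiv\sum_{j=0}^m\epsilon_j\,B(j)^{-(1-z)/2}\big\{\kappa_{p_1}(\rho)^jB(j)^{e_{p_1}}\big\}^{-z/2}P_j .
\]
This family is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. Symmetrization is a contraction. So $A_z$ is a contraction between the $L^2$ spaces when $\operatorname{Re}z=0$, and between the $L^{p_1}$ spaces when $\operatorname{Re}z=1$. By the interpolation theorem of \citet{Stein}, $A_\vartheta$ is then a contraction between the $L^p$ spaces. As $e_p=1-\vartheta+\vartheta e_{p_1}$, this is \eqref{mult} with constant $\kappa_{p_1}(\rho)^\vartheta$. The proof of \eqref{mult} is complete, and \eqref{comp} follows on applying it to $h-\theta$.

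Next put $w_j\equiv\kappa_p(\rho)^jB(j)^{e_p}$. We have $w_0=1$, and the ratios $w_{j+1}/w_j$ are nonincreasing in $j$. So $w_d\le1$ implies $\max_{j\ge d}w_j=w_d$. In that case \eqref{mult}, applied to $h-\theta$ with $\lambda_j=\mathbf 1\{j\ge d\}$, gives the bound on the remainder. Under the rank assumption the remainder is $U_n-\theta$, so we obtain the upper bound in \eqref{main}. If $w_d>1$, that bound follows from Minkowski's inequality $\|U_n-\theta\|_p\le\|h-\theta\|_p$.

Finally, let $\tilde h$ be a symmetric kernel on $M^m$ with $\|\tilde h\|_q\le1$, and let $\tilde U_n$ be its U-statistic. By orthogonality, H\"older's inequality and \eqref{mult} in $L^q$,
\[
B(d)\,\E[h^{(d)}\tilde h]=\E[(U_n-\theta)\,\tilde U_n^{(d)}]\le\|U_n-\theta\|_p\,\kappa_q(\rho)^{d/2}B(d)^{e_q/2}.
\]
The supremum of the left side over $\tilde h$ is $B(d)\|h^{(d)}\|_p$. This proves the lower bound in \eqref{main} without using the rank.

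\section{Proof that the kernels in \eqref{extremal} give property (ii) of Theorem~\ref{thm:main}}\label{app:opt}

Fix $\tau>0$ and $v\in\R$, take $n=\lceil m/\rho\rceil$ with $m>\tau$, and let $U_{n,v}$ be the U-statistic of $h_v$. The canonical functions of $h_v$ are $v^j\prod_{i\le j}(x_i-\tau/m)$. Hence
\[
\sum_jz^jh_v^{(j)}=h_{zv}\qquad\text{and}\qquad\sum_jz^jU_{n,v}^{(j)}=U_{n,zv}.
\]
We claim that, for every $1<p<\infty$, as $m\to\infty$,
\begin{equation}\label{limits}
\E|h_v|^p\to\exp\{\tau\phi_p(v)\},\qquad\E|U_{n,v}|^p\to\exp\{\tau\rho^{-1}\phi_p(\rho v)\}.
\end{equation}
The first limit holds because each factor of $h_v$ has $p$-th absolute moment $1+\tau\phi_p(v)/m+o(1/m)$.

For the second, note that $L\equiv\sum_{i\le n}X_i$ converges in law to a Poisson variable with mean $\tau/\rho$. For a fixed value of $L$, the number of ones in a random subsample of size $m$ converges in law to $\mathrm{Binomial}(L,\rho)$. So the value of $U_{n,v}$ converges to $e^{-\tau v}(1+\rho v)^L$. Also $|U_{n,v}|\le e^{\tau|v|}(1+|v|)^L$, and every exponential moment of $L$ is bounded in $m$. Uniform integrability now gives \eqref{limits}.

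Let $p\le3/2$ or $p\ge3$. Suppose that, for some $K,\kappa>0$, one of the inequalities
\begin{align}
\|U_n^{(d)}\|_p^2&\le K\kappa^dB(d)^{e_p}\|h-\theta\|_p^2,\label{hypA}\\
B(d)^2\|h^{(d)}\|_q^2&\le K\kappa^dB(d)^{e_p}\|U_n-\theta\|_q^2\label{hypB}
\end{align}
holds for all $d\le m\le\rho n$, all $\mu$ and all $h$. The second is the lower bound with $p$ and $q$ exchanged, so it suffices to show that $\kappa\ge\kappa_p(\rho)$ in both cases. Fix $0<z<(\kappa\rho^{e_p})^{-1/2}$. Below, $K'$ does not depend on $m$, $\tau$ or $v$.

Assume \eqref{hypA}. Since $B(d)\le\rho^d$, summing a geometric series gives $\|U_{n,-zv}\|_p\le K'\|h_v\|_p$. Let $m\to\infty$, use \eqref{limits}, and then let $\tau\to\infty$. We obtain
\begin{equation}\label{C1}
\phi_p(-\rho zv)\le\rho\,\phi_p(v)\qquad\text{for all }v\in\R.
\end{equation}

Assume instead \eqref{hypB}. In the same way, $\|\sum_j(-z)^jB(j)h_v^{(j)}\|_q\le K'\|U_{n,v}\|_q$. For every $R>0$ we have $R^j|h_v^{(j)}|\le e^{R\tau|v|}(1+R|v|)^L$, so $R^j\|h_v^{(j)}\|_q$ is bounded in $j$ and $m$. Also $B(j)\to\rho^j$ for each $j$. By dominated convergence for series, the sum differs from $h_{-\rho zv}$ by $o(1)$ in $L^q$. Taking the same two limits, and writing $w=\rho v$, we obtain
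\begin{equation}\label{C2}
\rho\,\phi_q(-zw)\le\phi_q(w)\qquad\text{for all }w\in\R.
\end{equation}

Conditions \eqref{C1} and \eqref{C2} are equivalent. Indeed, the convex functions $\phi_p/p$ and $\phi_q/q$ are Legendre conjugates. Hence the conjugate of $v\mapsto\phi_p(-\rho zv)/(p\rho)$ is $y\mapsto\phi_q(-y/z)/(q\rho)$, and conjugation reverses order.

If $p\ge3$, then \eqref{C1} with $v=-t$ gives $\rho z\le r_p(\rho)$. If $p\le3/2$, then \eqref{C2} with $w=-t$ gives $z\le r_q(1/\rho)$. Letting $z\uparrow(\kappa\rho^{e_p})^{-1/2}$ yields $\kappa\ge\kappa_p(\rho)$ in both cases.

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:prop}

(i) Let $p\ge3$. The monotonicity of $\phi_p(t)/t^2$ and of $\phi_p(t)/t^p$ gives $r_p(\rho)\ge\rho^{1/2}r_p(1)$ and $r_p(1/\rho)\ge\rho^{-1/p}r_p(1)$. So $\kappa_p(\rho)$ and $\kappa_q(\rho)$ are at most $r_p(1)^{-2}=\kappa_p(1)=\kappa_q(1)$.

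For the second assertion it now suffices, by \eqref{kdef}, to show that $r_3(1)\ge r\equiv5^{-1/3}$. For $t=2+y$ with $y\ge0$,
\[
\frac{\phi_3(rt)}{t^2}=3r^2+\frac t5<1.43+\frac y5,\qquad
\frac{\phi_3(-t)}{t^2}=\frac32+\frac{y^2(2y+3)}{2(y+2)^2}.
\]
The last fraction is at least $y^2/4\ge y/5-1/25$ when $y\le1$, and at least $y/5$ when $y\ge1$. Hence $\phi_3(rt)\le\phi_3(-t)$.

(ii) Put $r=\sqrt{\rho/\kappa}$ and $y=(p-2)r$. The hypothesis says that $1-y\ge(p-1)/\kappa$. For $u,t\ge0$, convexity of $x\mapsto x^{p-2}$ gives
\[
(1+urt)^{p-2}\le(1+2ur)^{p-3}\{1+2ur(t/2)^{p-2}\}.
\]
Together with \eqref{psilow}, this yields
\[
\tfrac p2t^2(1+urt)^{p-2}\le(1+2ur)^{p-3}(1+pur)\,\psi(t)\le e^{3yu}\psi(t).
\]
Moreover,
\[
\int_0^12(1-u)e^{3yu}\,du=\sum_{k\ge0}\frac{2\cdot3^k}{(k+2)!}\,y^k\le\frac1{1-y}\le\frac\kappa{p-1}.
\]
So \eqref{taylor} gives $\phi_p(rt)\le\kappa r^2\psi(t)=\rho\psi(t)$, whence $\kappa_p(\rho)\le\kappa$. The choice $\sqrt\kappa=\sqrt{p-1}+(p-2)\sqrt\rho$ satisfies the hypothesis and gives the upper bound in \eqref{ksize}. For the lower bound, take $t=2$ in \eqref{rdef}: with $r=r_p(\rho)$ we get $2p(p-1)r^2<\phi_p(2r)\le2p\rho$.

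(iii) By \eqref{kdef}, we must show that $r_q(5^{q-2})\ge1$ for $q\ge3$. For $t\ge2$, the monotonicity of $\phi_q(t)/t^q$ and \eqref{psilow} give
\[
\phi_q(t)\le\phi_q(2)(t/2)^q\le\tfrac14\phi_q(2)\,\phi_q(-t)\le\tfrac14(3^q-7)\,\phi_q(-t).
\]
The weighted arithmetic-geometric mean inequality gives $\frac{20}{27}5^{q-3}+\frac7{27}\ge5^{20(q-3)/27}\ge3^{q-3}$. Therefore $\frac14(3^q-7)\le5^{q-2}$, as required.

\section{Proof of Theorem~\ref{thm:simple}}\label{app:simple}

Let $\bar\kappa=2p-3$ if $p\ge2$ and $\bar\kappa=5^{2(2-p)/p}$ if $p\le2$, and put $\bar\rho=\bar\kappa^{-1/e_p}\le1$. Proposition~\ref{prop:kappa} shows that
\begin{equation}\label{barkappa}
\kappa_p(\bar\rho)\le\bar\kappa .
\end{equation}
For $2<p<3$ this uses $5^{2(p-2)/p}\le3^\vartheta\le2p-3$. The last inequality holds because $\log(2p-3)$ is concave in $1/p\in[1/3,1/2]$, while $\vartheta\log3$ is affine in $1/p$ and has the same values at the endpoints.

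We show by induction on $d\ge0$ that, for all $d\le m\le n$ and all kernels whose canonical functions $g_j$ vanish for $0\le j<d$,
\begin{equation}\label{induct}
\|U_n\|_p^2\le\bar\kappa^dB_{n,m}(d)^{e_p}\|h\|_p^2 .
\end{equation}
Applied to $h-\theta$, this gives \eqref{big} and \eqref{small}. The case $d=0$ is Minkowski's inequality, so let $d\ge1$. If $m/n\le\bar\rho$, then \eqref{induct} follows from \eqref{main} and \eqref{barkappa}.

If $m/n>\bar\rho$, write $U_n=n^{-1}\sum_iW_i$, where $W_i$ is the U-statistic of the other $n-1$ observations with kernel $h(X_i,\cdot)$. For almost every $x$, the canonical functions of $h(x,\cdot)$ are $g_j+g_{j+1}(x,\cdot)$, and they vanish for $j<d-1$. The induction hypothesis, applied conditionally on $X_1$, gives
\[
\|U_n\|_p^2\le\|W_1\|_p^2\le\bar\kappa^{d-1}B_{n-1,m-1}(d-1)^{e_p}\|h\|_p^2 .
\]
Since $B_{n,m}(d)=(m/n)B_{n-1,m-1}(d-1)$ and $\bar\kappa(m/n)^{e_p}>1$, this proves \eqref{induct}.

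For (i), suppose that \eqref{big} holds with $K\kappa^d$ in place of $(2p-3)^d$ whenever $m/n$ is small, where $K\ge1$. Take $m=d$ and $h=x_1\cdots x_d$, and let the $X_i$ be uniform on $\{-1,1\}$. As $n\to\infty$, $B_{n,d}(d)^{-1/2}U_n$ converges in law to $H_d(Z)/\sqrt{d!}$, where $Z$ is standard normal and $H_d$ is the monic Hermite polynomial \citep{RV}. Fatou's lemma gives $\|H_d(Z)\|_p^2\le K\kappa^dd!$. For any $\kappa'>\kappa$ and $t>0$, the Hermite generating function and the Cauchy--Schwarz inequality then give
\[
e^{(p-1)t^2/2}=\|e^{tZ-t^2/2}\|_p\le\sqrt K\sum_{d\ge0}\frac{(\kappa t^2)^{d/2}}{\sqrt{d!}}\le\Big(\frac K{1-\kappa/\kappa'}\Big)^{1/2}e^{\kappa't^2/2}.
\]
Letting $t\to\infty$ and then $\kappa'\downarrow\kappa$ shows that $\kappa\ge p-1$.

For (ii), we use the kernels with which \citet{NZL} attain \eqref{nzl}. Let the $X_i$ be real with mean zero, and put $Q_k\equiv\sum_{T\subset[k],|T|=d}\prod_{i\in T}X_i$. The kernel $h=h^{(d)}=Q_m$ has $\theta=0$ and $U_n=B(d)Q_n$.

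If the $X_i$ are uniform signs, the inequality of \citet{Bonami} shows that $\|Q_k\|_p$ and $\|Q_k\|_2=\binom kd^{1/2}$ agree up to factors depending only on $p$ and $d$. So $\|U_n\|_p^2/\|h\|_p^2$ is of order $B(d)$.

Next let $X_i+\varepsilon$ be $\mathrm{Bernoulli}(\varepsilon)$, and let $\varepsilon\to0$. The event that exactly $l$ of $X_1,\dots,X_k$ are positive contributes $O(\varepsilon^{l+p\max\{d-l,0\}})$ to $\E|Q_k|^p$. This is $o(\varepsilon^d)$ unless $l=d$, and so $\E|Q_k|^p\sim\binom kd\varepsilon^d$. Hence $\|U_n\|_p^2/\|h\|_p^2\to B(d)^{2-2/p}$.

The two exponents $1$ and $2-2/p$ are $e_p$ and $2-e_q$ in some order. Since $\kappa_p(\rho)$ and $\kappa_q(\rho)$ are bounded in $\rho$ by Proposition~\ref{prop:kappa}(i), this proves (ii).

\section{Proof of Corollary~\ref{cor:mom}}\label{app:cor}

By \eqref{small}, the bound $B_{\lfloor n/k\rfloor,m}(d)\le(m/\lfloor n/k\rfloor)^d$ and Markov's inequality, the U-statistic of each block violates the stated bound with probability at most $1/4$. The median can violate it only if at least $k/2$ of these $k$ independent events occur. Hoeffding's inequality for sums of indicators bounds the probability of this by $\exp\{-2k(1/4)^2\}=e^{-k/8}$.

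\begin{thebibliography}{99}

\bibitem[Bonami(1970)]{Bonami}
Bonami, A., 1970. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20, 335--402.

\bibitem[Bourgain(1980)]{Bourgain}
Bourgain, J., 1980. Walsh subspaces of $L^p$-product spaces. S\'eminaire d'Analyse Fonctionnelle 1979--1980, \'Ecole Polytechnique.

\bibitem[Gin\'e et~al.(2000)]{GLZ}
Gin\'e, E., Lata{\l}a, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Birkh\"auser, pp. 13--38.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

\bibitem[Joly and Lugosi(2016)]{JL}
Joly, E., Lugosi, G., 2016. Robust estimation of U-statistics. Stochastic Process. Appl. 126, 3760--3773.

\bibitem[Keevash et~al.(2024)]{KLLM}
Keevash, P., Lifshitz, N., Long, E., Minzer, D., 2024. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc. 37, 245--279.

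\bibitem[Keller et~al.(2023)]{KLM}
Keller, N., Lifshitz, N., Marcus, O., 2023. Sharp hypercontractivity for global functions. arXiv:2307.01356.

\bibitem[Koroljuk and Borovskich(1994)]{KB}
Koroljuk, V.S., Borovskich, Yu.V., 1994. Theory of U-Statistics. Kluwer.

\bibitem[Kwapie\'n(2010)]{Kwapien}
Kwapie\'n, S., 2010. On Hoeffding decomposition in $L_p$. Illinois J. Math. 54, 1205--1211.

\bibitem[Minsker(2022)]{Minsker}
Minsker, S., 2022. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

\bibitem[Minsker and Yao(2026)]{MY}
Minsker, S., Yao, S., 2026. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

\bibitem[Nikoo et~al.(2026)]{NZL}
Nikoo, K., Zhang, L., Leung, D., 2026. Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.

\bibitem[O'Donnell(2014)]{ODonnell}
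O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

\bibitem[Ritzwoller and Syrgkanis(2026)]{RS}
Ritzwoller, D.M., Syrgkanis, V., 2026. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.

\bibitem[Rubin and Vitale(1980)]{RV}
Rubin, H., Vitale, R.A., 1980. Asymptotic distribution of symmetric statistics. Ann. Statist. 8, 165--170.

\bibitem[Stein(1956)]{Stein}
Stein, E.M., 1956. Interpolation of linear operators. Trans. Amer. Math. Soc. 83, 482--492.

\end{thebibliography}

\end{document}
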